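\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mM}{\mathbf{M}}

\begin{document}

\title{Diagonal Weights Give the Krasnosel'ski\u{\i}--Mann Scheme the Optimal $O(1/k)$ Rate in Euclidean Space}
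\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With scalar relaxation parameters, the Krasnosel'ski\u{\i}--Mann scheme has a worst-case residual of order $1/\sqrt{k}$. The optimal order, $1/k$, is normally reached by adding an anchor or a momentum term. We show that it is enough to give each coordinate its own relaxation parameter, taken from an arbitrarily short interval. The parameters are selected by a time-invariant rule that sees a single coordinate of the residual. For every operator that is nonexpansive in the Euclidean norm and has a fixed point, the iterates converge and the residual is $O(1/k)$, uniformly in the dimension. For each such operator it is in fact $o(1/k)$. Under an error bound with constant $\kappa$, the same rule lowers the iteration count from $O(\kappa^2\log(1/\epsilon))$ to $O(\kappa\log(1/\epsilon))$, without restarts or knowledge of $\kappa$. Matching lower bounds determine the worst-case rate of operator-weighted averaging up to an absolute (but large) constant. They also show that a summable bound on the variation of the weights, the usual assumption for this scheme, rules out such an acceleration.
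\end{abstract}

\section{Introduction}

\subsection{Background}

Splitting methods such as the forward--backward and Douglas--Rachford ones turn a convex problem into the search for a fixed point of a \emph{nonexpansive} (i.e., $1$-Lipschitz) operator $R$~\cite{BC}. That search is usually carried out by the Krasnosel'ski\u{\i}--Mann scheme,
\begin{equation}\label{eq:km}
\vx^{k+1}=\vx^k+\lambda^k\big(R(\vx^k)-\vx^k\big).
\end{equation}
Its progress is measured by comparing the \emph{residual} with the initial distance to the set of fixed points. We denote these by
\[
\rho_k:=\|\vx^k-R(\vx^k)\|,\qquad D:=\dist(\vx^0,\Fix R).
\]
For a constant parameter in $]0,1[$, one has $\rho_k=O(D/\sqrt{k})$~\cite{CSV}. If the \emph{error bound} $\dist(\vx,\Fix R)\le\kappa\|\vx-R(\vx)\|$ holds, then $O(\kappa^2\log(1/\epsilon))$ iterations give $\rho_k\le\epsilon\rho_0$~\cite{LFP}. Rotations of the plane show that no choice of the scalars $\lambda^k$ improves these orders.

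Motivated by the speed of semismooth Newton methods, Sim\~oes, Bioucas-Dias, and Almeida~\cite{SBA} replaced the scalars with positive-definite operators. This gives the \emph{operator-weighted} scheme
\begin{equation}\label{eq:okm}
\vx^{k+1}=\vx^k+\Lambda^k\big(R(\vx^k)-\vx^k\big).
\end{equation}
Their convergence theorem has two assumptions on the weights. The first is the spectral condition
\begin{equation}\label{eq:spec}
\alpha\,\Id\preceq\Lambda^k\preceq\beta\,\Id,
\end{equation}
with $0<\alpha\le\beta<1$. The second, which comes from the theory of variable-metric Fej\'er sequences~\cite{CV}, is
\begin{equation}\label{eq:var}
(1+\eta^k)\Lambda^{k+1}\succeq\Lambda^k,
\end{equation}
with $\eta^k\ge0$ summable. They observe a speed-up in an experiment, give no rate, and propose the weakening of these assumptions as future work. This leaves open the basic question about~\eqref{eq:okm}: can operator weights be faster than scalar ones on general nonexpansive operators, and by how much?

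\subsection{Contributions}

We answer this question up to absolute constants. Let $R$ be nonexpansive in the Euclidean norm, with $\Fix R\ne\emptyset$, and let $0\le\alpha<\beta\le1$. We give a rule for choosing \emph{diagonal} weights satisfying~\eqref{eq:spec} for which the iterates converge and
\[
\rho_k=O\Big(\frac{D}{(\beta-\alpha)k}\Big),\qquad \sum_k k\rho_k^2<+\infty
\]
(Theorem~\ref{th:main}). Thus any freedom in the weights, however small, changes the order from $1/\sqrt{k}$ to $1/k$. The latter is the best dimension-free order for deterministic methods that access $R$ through evaluations~\cite{PR}.

The rule stores two numbers per coordinate. It uses no iteration counter, norm, or scalar product, and it passes no information between coordinates. Even so, it adapts to the regularity of $R$. Under an error bound, it needs $O(\kappa\log(1/\epsilon))$ iterations. Under a H\"olderian error bound with exponent $\theta<1$, it gives $\rho_k=O(k^{-1/(1-\theta)})$ (Theorem~\ref{th:eb}).

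Full matrices satisfying~\eqref{eq:spec} cannot improve these worst-case orders, even if they are chosen with complete knowledge of $R$ (Proposition~\ref{pr:low}). Moreover, the worst-case order stays at $1/\sqrt{k}$ if the weights are scalar, if they are fixed in advance, or if they obey the assumptions of~\cite{SBA} with a prescribed summable sequence (Proposition~\ref{pr:no}).

\subsection{Notation and outline}

The space $\HH$ is either $\RR^n$ or $\ell^2(\mathbb{N})$, with the standard scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_1$ for the $\ell^1$ norm and $x_i$ for the $i$-th coordinate of $\vx$. The absolute value, the signum (with $\sgn0=0$), the median $\med$ of three numbers, and the product $\odot$ act on vectors coordinate by coordinate. Weights are always self-adjoint, and $\preceq$ is the semidefinite order. A star denotes the adjoint of a matrix or the conjugate of a function.

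Section~\ref{sec:prior} reviews earlier ways of accelerating~\eqref{eq:km}. Section~\ref{sec:main} states our results and applies them to a primal--dual problem. Section~\ref{sec:ex} gives an example and discusses limitations, and Section~\ref{sec:conc} has closing remarks. All proofs are in the Appendix.

\section{Accelerated fixed-point methods}\label{sec:prior}

Halpern's iteration pulls each iterate towards $\vx^0$ with a coefficient of order $1/k$. It has an $O(1/k)$ residual~\cite{SS}, and the exact bound $2D/(k+1)$ of Lieder~\cite{Lieder} and Kim~\cite{Kim} was shown by Park and Ryu~\cite{PR} to be optimal among deterministic methods in high dimension. Bo\c{t} and Nguyen~\cite{BN} obtained $o(1/k)$, together with convergence of the iterates, by using momentum; see also~\cite{BCF}. To benefit from error bounds or growth conditions, one restarts an anchored or averaged sequence~\cite{Dia,PR,AHLL,LY}, or adapts the anchoring coefficient by means of scalar products~\cite{SPR}. All these methods rely on an iteration counter or on quantities computed from all the coordinates. For smooth monotone problems, time-invariant \emph{linear} methods with bounded memory cannot improve on $1/\sqrt{k}$~\cite{GPD}. Our rule is time-invariant but nonlinear.

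Less is known about what step sizes can do by themselves. Schedules with long steps accelerate gradient descent~\cite{AP}, and schedules with negative steps make gradient descent--ascent converge~\cite{SA}. Both use the structure of an underlying function. For general nonexpansive operators, safeguarded quasi-Newton directions converge superlinearly under local regularity assumptions~\cite{TP}, and AdaGrad-type weights have guarantees of order $1/\sqrt{k}$~\cite{Kwon}. We know of no earlier choice of weights satisfying~\eqref{eq:spec} with a better worst-case exponent than $1/2$.

The ingredients of our rule have precedents. Sign-based adaptation of individual step sizes is the idea behind Rprop~\cite{RB}. Switching between a fast and a slow rate by comparison with a reference point resembles the ``win or learn fast'' principle of Bowling and Veloso~\cite{BV}, who proved convergence for games with two players and two actions. Our median update is a version of the play operator of hysteresis theory~\cite{KP}. As in the analyses of Halpern's iteration cited above, we use nonexpansiveness only between consecutive iterates and between an iterate and a fixed point.

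\section{An accelerated operator-weighted scheme}\label{sec:main}

We first describe the rule and its rates, then give the lower bounds, and finally turn to convex optimization. Throughout, $0\le\alpha<\beta\le1$ and
\begin{equation}\label{eq:par}
w:=\beta-\alpha,\qquad\lambda:=\frac{\alpha+\beta}{2},\qquad\delta:=\frac{w}{24\lambda}.
\end{equation}
For $k\ge1$, we set
\[
\Phi_k:=\min\Big\{1,\ \frac{1}{\sqrt{\lambda(1-\lambda)k}},\ \frac{1}{wk}\Big\}.
\]
The letter $K$ denotes an absolute constant. The value $K=2\times10^5$ is valid in all statements.

\subsection{A coordinate-wise rule for the weights}

\begin{algorithm}
\caption{Averaging with diagonal weights.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\vx^0\in\HH$; set $\vy^0\leftarrow\mathbf{0}$ and $\vp^{-1}\leftarrow\mathbf{0}$
\FOR{$k=0,1,2,\dots$}
\STATE $\vr^k\leftarrow\lambda\big(\vx^k-R(\vx^k)\big)$
\STATE $\vp^k\leftarrow\med\big(\vp^{k-1},\,\vr^k,\,3\vr^k\big)$
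\STATE $\vu^k\leftarrow2\vr^k-\vp^k+2|\vr^k|\odot\sgn(\vy^k)$
\STATE $\vx^{k+1}\leftarrow\vx^k-\vr^k-\delta\vu^k$
\STATE $\vy^{k+1}\leftarrow\vy^k-\vr^k-2\delta\vu^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $p_i^k$ lies between $r_i^k$ and $3r_i^k$. Hence $|2r_i^k-p_i^k|\le|r_i^k|$, and
\begin{equation}\label{eq:u}
|u_i^k|\le3|r_i^k|,\qquad u_i^ky_i^k\ge|r_i^k|\,|y_i^k|.
\end{equation}
The algorithm is therefore an instance of~\eqref{eq:okm}, with diagonal weights
\[
\Lambda^k_{ii}=\lambda\big(1+\delta u_i^k/r_i^k\big)\in[\lambda-w/8,\ \lambda+w/8],
\]
where $0/0:=0$. These weights satisfy~\eqref{eq:spec}. Each $x_i^{k+1}$ lies between $x_i^k$ and the $i$-th coordinate of $R(\vx^k)$, so a coordinate whose residual vanishes is left unchanged.

The auxiliary variables serve only to select the weights. Through $\vp$, the weight of a coordinate is raised when its residual grows in magnitude and lowered when it shrinks. Through $\vy$, the weight is raised when the coordinate moves towards the reference point $\vx^k-\vy^k$ and lowered when it moves away.

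\begin{theorem}\label{th:main}
Let $R:\HH\to\HH$ be nonexpansive with $\Fix R\ne\emptyset$, and let $\{\vx^k\}$ be generated by Algorithm~\ref{alg}. Then:
\begin{enumerate}
\item[(i)] $\|\vx^k-\vx^0\|\le3D$ for all $k$, and $\{\vx^k\}$ converges to a point of $\Fix R$ (weakly, if $\HH=\ell^2(\mathbb{N})$);
\item[(ii)] $\rho_k\le KD\Phi_k$ for all $k\ge1$;
\item[(iii)] $\sum_{k\ge0}(k+1)\rho_k^2\le K^2D^2/w^2$, and $\rho_k=o(1/k)$.
\end{enumerate}
\end{theorem}

The mechanism is the following. Scalar averaging is slow because the residual vector can keep turning while its norm hardly changes. With the variable $\vp$, every substantial turn costs a fixed fraction of an energy comparable to $\rho_k^2$. Between turns, the iterates advance in a common direction at a speed of order $\rho_k$, and this can last only about $\dist(\vx^k,\Fix R)/\rho_k$ steps. The variable $\vy$ keeps that distance bounded. When the distance is controlled by the residual, the same argument gives faster rates.

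\begin{theorem}\label{th:eb}
In the setting of Theorem~\ref{th:main}, let $\kappa>0$ and $\theta\in\,]0,1]$, and suppose that
\begin{equation}\label{eq:eb}
\dist(\vx,\Fix R)\le\kappa\|\vx-R(\vx)\|^\theta
\end{equation}
whenever $\|\vx-\vx^0\|\le3D$. Then, for all $k\ge1$,
\begin{align*}
\rho_k&\le3\rho_0\exp\Big(-\frac{wk}{K\kappa}\Big)&&\text{if }\theta=1,\\
\rho_k&\le\Big(\frac{K\kappa}{(1-\theta)wk}\Big)^{1/(1-\theta)}&&\text{if }\theta<1.
\end{align*}
\end{theorem}

\subsection{Lower bounds}

For $\nu\in\,]0,1]$, let $R_\nu$ be the rotation of $\RR^2$ by the angle $2\arcsin(\nu/2)$. It satisfies $\Fix R_\nu=\{\mathbf{0}\}$ and $\|\vx-R_\nu\vx\|=\nu\|\vx\|$.

\begin{proposition}\label{pr:low}
Let $R=R_\nu$. For any weights satisfying~\eqref{eq:spec}, the iterates of~\eqref{eq:okm} obey
\[
\rho_k\ge\nu D\big(1-\lambda(1-\lambda)\nu^2-w\nu/2\big)^k.
\]
In particular, if $k\ge1$ and $\nu=\Phi_k/2$, then $\rho_k\ge D\Phi_k/4$.
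\end{proposition}

Together with Theorem~\ref{th:main}, this shows that the best worst-case residual attainable under~\eqref{eq:spec} lies between $D\Phi_k/4$ and $KD\Phi_k$, for all $\alpha<\beta$ and all $k\ge1$.

The orders in Theorem~\ref{th:eb} are sharp as well. If $\theta=1$ and $\kappa\ge1/w$, the choice $\nu=1/\kappa$ satisfies~\eqref{eq:eb} and gives $\rho_k\ge\rho_0(1-3w/(4\kappa))^k$. If $\theta<1$, take $\nu=\Phi_k/2$ and $(4D)^{1-\theta}=\kappa\nu^\theta$. Then~\eqref{eq:eb} holds for $\|\vx\|\le4D$, and $\rho_k\ge\frac18(\kappa\Phi_k/2)^{1/(1-\theta)}$.

The next result identifies three restrictions that prevent acceleration. Its first case is classical.

\begin{proposition}\label{pr:no}
Let $R=R_\nu$ and $k\ge1$. The iterates of~\eqref{eq:okm} satisfy $\rho_k^2\ge c_k\nu^2(1-\nu^2)^kD^2$ in the following cases.
\begin{enumerate}
\item[(i)] The weights are real multiples of $\Id$. Here $c_k=1$ and $\vx^0$ is arbitrary.
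\item[(ii)] The weights satisfy~\eqref{eq:spec} and do not depend on $\vx^0$. Here $c_k=1$ and $\vx^0\ne\mathbf{0}$ is suitably chosen.
\item[(iii)] The weights satisfy~\eqref{eq:spec} with $\alpha>0$, and~\eqref{eq:var}. Here $c_k=\alpha/\prod_{j<k}(1+\eta^j)$ and $\vx^0$ is arbitrary.
\end{enumerate}
In particular, $\nu^2=1/(2k)$ gives $\rho_k\ge\frac12D\sqrt{c_k/k}$.
\end{proposition}

By (iii), a guarantee $\rho_k=O(D/k)$ under~\eqref{eq:var}, with $\alpha>0$ and $\{\eta^k\}$ prescribed, requires $\sum_{j<k}\eta^j\ge\log k-O(1)$. Summability must therefore be given up.

\subsection{Primal--dual optimization algorithms}\label{sec:pd}

Theorems~\ref{th:main} and~\ref{th:eb} apply directly to the usual forward--backward and Douglas--Rachford operators. Primal--dual operators need more care, because they are nonexpansive in a nondiagonal metric. We deal with this by combining the iteration of Condat and V\~u~\cite{Condat,Vu}, the diagonal step sizes of Pock and Chambolle~\cite{PC}, and a factorization of the metric in the manner of~\cite{BCLN}.

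Let $c>0$, and let $f:\RR^n\to\RR$ be convex with a $2c$-Lipschitz gradient. Let $g$ and $h$ be proper lower-semicontinuous convex functions on $\RR^n$ and $\RR^m$, and let $\mL\in\RR^{m\times n}$ have no zero row.

\begin{problem}\label{prob}
Find a primal--dual solution for the minimization of $f(\va)+g(\va)+h(\mL\va)$, that is, a zero of
\[
T(\va,\vb):=\big(\nabla f(\va)+\partial g(\va)+\mL^*\vb\big)\times\big(\partial h^*(\vb)-\mL\va\big).
\]
\end{problem}

Let $\mC$ be the linear map that sends $(\va,\vb)$ to the vector made of the block $\sqrt{c}\,\va$ and of one coordinate $|L_{ij}|^{1/2}(a_j-\sgn(L_{ij})b_i)$ for each nonzero entry of $\mL$. Then
\[
\mC^*\mC=\begin{bmatrix}\mathbf{P}&-\mL^*\\-\mL&\mathbf{Q}\end{bmatrix},
\]
where $\mathbf{P}$ and $\mathbf{Q}$ are diagonal, $P_{jj}=c+\sum_i|L_{ij}|$, and $Q_{ii}=\sum_j|L_{ij}|$. Given $\vx$ in the target space of $\mC$, write its first block as $\sqrt{c}\,\vt$, put $(\mathbf{v},\mathbf{v}'):=\mC^*\vx$, and define
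\begin{equation}\label{eq:pd}
\begin{aligned}
\va&:=(\mathbf{P}+\partial g)^{-1}\big(\mathbf{v}-\nabla f(\vt)\big),\\
\vb&:=(\mathbf{Q}+\partial h^*)^{-1}\big(\mathbf{v}'+2\mL\va\big),\\
R(\vx)&:=\mC(\va,\vb).
\end{aligned}
\end{equation}
An evaluation of $R$ takes one gradient, two proximal steps in diagonal metrics, and work proportional to $n$ plus the number of nonzero entries of $\mL$. No linear system involving $\mL$ is solved.

\begin{corollary}\label{cor}
Suppose that Problem~\ref{prob} has a solution. Apply Algorithm~\ref{alg} to~\eqref{eq:pd}, and let $(\va^k,\vb^k)$ be the pair computed from $\vx^k$. Then $(\va^k,\vb^k)$ converges to a solution, and
\[
\dist\big(\mathbf{0},T(\va^k,\vb^k)\big)\le3\|\mC\|\rho_k=o(1/k).
\]
If, in addition, $f$ is quadratic and $g$ and $h$ are polyhedral, then Theorem~\ref{th:eb} applies with $\theta=1$ and some $\kappa$.
\end{corollary}

The last case includes linear programs and the box-constrained $\ell^1$ problem used as a test in~\cite{SBA}.

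\section{Example}\label{sec:ex}

Consider the search for the intersection of two lines through the origin of $\RR^2$ that meet at a small angle $\phi$. The composition of the two reflections is $R_\nu$ with $\nu=2\sin\phi$, and~\eqref{eq:km} with $\lambda^k=1/2$ is the Douglas--Rachford method. The error bound holds with $\kappa=1/\nu$. Assume that $\kappa\ge2$, so that $1-\nu^2\ge\exp(-2/\kappa^2)$.

By Proposition~\ref{pr:no}, scalar weights need at least $\kappa^2\log(1/\epsilon)$ iterations to reach $\rho_k\le\epsilon\rho_0$. Weights satisfying the assumptions of~\cite{SBA} need at least $\kappa^2(\log(1/\epsilon)-O(1))$, where the last term depends only on $\alpha$ and $\sum_k\eta^k$. Algorithm~\ref{alg} with $\alpha=0$ and $\beta=1$ uses two weights in $[3/8,5/8]$ at each step, and needs at most $\lceil K\kappa\log(3/\epsilon)\rceil$ iterations.

\subsection{Appraisal}

Algorithm~\ref{alg} reaches the orders of anchored and restarted methods without their counters or global tests. This may be useful when the coordinates are held by different agents. It does not match their constants. Our value of $K$ is large and has not been optimized, and we report no numerical experiments.

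The rule also depends on the basis, which must be orthonormal for the norm in which $R$ is nonexpansive. Other metrics call for a change of variables such as the one in Section~\ref{sec:pd}. Finally, optimality refers to the class of all nonexpansive operators. Methods that exploit further structure, such as accelerated gradient or semismooth Newton methods, can be faster where they apply.

\section{Conclusions}\label{sec:conc}

For operators that are nonexpansive in the Euclidean norm and have a fixed point, the best worst-case residual of operator-weighted averaging with spectrum in $[\alpha,\beta]\subset[0,1]$ is $D\Phi_k$, up to absolute constants. It has order $1/k$ as soon as $\alpha<\beta$, and diagonal weights attain it. It remains to find the best constant, and to decide whether a similar rule works when the coordinates are updated asynchronously.

\appendix[Proofs]

\subsection{Preliminaries}

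Put $\xi:=(1-\lambda)/\lambda$. From~\eqref{eq:par}, $\alpha\ge0$, and $\beta\le1$, we get
\begin{equation}\label{eq:small}
\delta\le1/12,\qquad\xi\ge12\delta.
\end{equation}
Let $G:=\lambda(\Id-R)$, so that $\vr^k=G(\vx^k)$. Expanding $\|R(\vx)-R(\vx')\|^2\le\|\vx-\vx'\|^2$ gives
\begin{equation}\label{eq:coco}
2\langle G(\vx)-G(\vx'),\vx-\vx'\rangle\ge(1+\xi)\|G(\vx)-G(\vx')\|^2.
\end{equation}
By~\eqref{eq:u} and~\eqref{eq:small},
\begin{equation}\label{eq:dir}
x_i^k-x_i^{k+1},\ \ y_i^k-y_i^{k+1}\ \in\ \big\{tr_i^k:\tfrac12\le t\le\tfrac32\big\}.
\end{equation}

We use the function $\psi(t):=t|t|$, applied to vectors coordinate by coordinate. For all real $t$ and $t'$,
\begin{align}
\big|\psi(t')-\psi(t)-2|t|(t'-t)\big|&\le(t'-t)^2,\label{eq:psi1}\\
(t'-t)^2&\le2|\psi(t')-\psi(t)|.\label{eq:psi2}
\end{align}
The first inequality holds because $\psi'$ is $2$-Lipschitz. For the second, note that $|\psi(t')-\psi(t)|$ equals $|t'^2-t^2|$ if $tt'\ge0$, and $t'^2+t^2$ otherwise.

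When $k$ is fixed, we omit it, mark the quantities of step $k+1$ with a superscript $+$, and write $\Delta q:=q^+-q$.

\subsection{Three lemmas}

The first lemma replaces Fej\'er monotonicity.

\begin{lemma}\label{le:V}
For $\vz\in\Fix R$, let
\[
V_k(\vz):=\|\vx^k-\vz\|^2+\|\vx^k-\vy^k-\vz\|^2.
\]
Then
\[
V_k(\vz)-V_{k+1}(\vz)\ge\tfrac{\xi}{4}\|\vr^k\|^2+\tfrac{2\delta}{3}\|\psi(\vy^{k+1})-\psi(\vy^k)\|_1.
\]
\end{lemma}

\begin{proof}
We have $\Delta\vx=-\vr-\delta\vu$ and $\Delta(\vx-\vy)=\delta\vu$. Therefore
\begin{align*}
\Delta V={}&-2\langle\vr,\vx-\vz\rangle-2\delta\langle\vu,\vy\rangle\\
&+\|\vr\|^2+2\delta\langle\vr,\vu\rangle+2\delta^2\|\vu\|^2\\
\le{}&-(\xi-6\delta-18\delta^2)\|\vr\|^2-2\delta\textstyle\sum_i|r_i||y_i|,
\end{align*}
by~\eqref{eq:coco} and~\eqref{eq:u}. By~\eqref{eq:dir} and~\eqref{eq:psi1}, $|\Delta\psi(y_i)|\le3|r_i||y_i|+\frac94r_i^2$. Since $18\delta^2\le\frac32\delta$, it follows that
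\[
\Delta V+\tfrac{2\delta}{3}\|\Delta\psi(\vy)\|_1\le-(\xi-9\delta)\|\vr\|^2.
\]
Finally, $\xi-9\delta\ge\xi/4$ by~\eqref{eq:small}.
\end{proof}

The second lemma shows that every change of $\vp$ is paid for by an energy comparable to the squared residual.

\begin{lemma}\label{le:E}
Let $E_k:=\|\vr^k\|^2+2\delta\sum_iS(r_i^k,p_i^k,y_i^k)$, where
\[
S(r,p,y):=r^2-pr+\tfrac13p^2+\sgn(y)\psi(r).
\]
Then $\frac78\|\vr^k\|^2\le E_k\le\frac43\|\vr^k\|^2$ and
\[
E_k-E_{k+1}\ge\tfrac{\delta}{3}\|\psi(\vp^{k+1})-\psi(\vp^k)\|_1.
\]
\end{lemma}

\begin{proof}
For $t\in[1,3]$, we have $\frac14\le1-t+\frac13t^2\le1$. Thus $-\frac34r^2\le S\le2r^2$ along the iteration, and the bounds on $E_k$ follow from $\delta\le1/12$.

Applying~\eqref{eq:coco} to $\vx^+$ and $\vx$ gives
\begin{equation}\label{eq:cons}
\Delta\big(\|\vr\|^2\big)+2\delta\langle\vu,\Delta\vr\rangle+\xi\|\Delta\vr\|^2\le0.
\end{equation}
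Fix a coordinate, omit its index, and let $s:=\sgn y$, so that $u=(2r-p)+2s|r|$. We bound the contributions of these two terms to $u\Delta r$ separately.

For the first term, the median update satisfies
\begin{equation}\label{eq:play}
r^+\Delta p=\tfrac23p^+\Delta p+\tfrac13|p^+||\Delta p|.
\end{equation}
Indeed, both sides vanish if $\Delta p=0$ or $r^+=0$. Otherwise, assume by symmetry that $r^+>0$. Then either $\Delta p>0$ and $p^+=r^+$, or $\Delta p<0$ and $p^+=3r^+$, and~\eqref{eq:play} holds in both cases. Now $2p^+\Delta p=\Delta(p^2)+(\Delta p)^2$, and~\eqref{eq:psi1} gives $2|p^+||\Delta p|\ge|\Delta\psi(p)|-(\Delta p)^2$. Hence
\[
r^+\Delta p\ge\tfrac13\Delta(p^2)+\tfrac16|\Delta\psi(p)|,
\]
and so
\begin{align}
(2r-p)\Delta r&=\Delta(r^2-pr)+r^+\Delta p-(\Delta r)^2\nonumber\\
&\ge\Delta\big(r^2-pr+\tfrac13p^2\big)\nonumber\\
&\quad+\tfrac16|\Delta\psi(p)|-(\Delta r)^2.\label{eq:A}
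\end{align}

For the second term, we claim that $\psi(r^+)\Delta s\le2(\Delta r)^2$. Suppose that the left side is positive. Then $r^+$ has the sign of $\Delta s$, which is the sign of $\Delta y$. By~\eqref{eq:dir}, this is the sign of $-r$. Thus $|r^+|\le|\Delta r|$, and the claim follows from $|\Delta s|\le2$. Using~\eqref{eq:psi1} and then the claim, we get
\begin{align}
2s|r|\Delta r&\ge s\,\Delta\psi(r)-(\Delta r)^2\nonumber\\
&=\Delta\big(s\psi(r)\big)-\psi(r^+)\Delta s-(\Delta r)^2\nonumber\\
&\ge\Delta\big(s\psi(r)\big)-3(\Delta r)^2.\label{eq:B}
\end{align}

The sum of~\eqref{eq:A} and~\eqref{eq:B} is
\[
u\Delta r\ge\Delta S+\tfrac16|\Delta\psi(p)|-4(\Delta r)^2.
\]
Sum over the coordinates, insert the result in~\eqref{eq:cons}, and use $\xi\ge8\delta$.
\end{proof}

The third lemma shows that the energy cannot stay nearly constant for long.

\begin{lemma}\label{le:key}
Let $\gamma:=\delta/48$. For $0\le j<k$,
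\begin{equation}\label{eq:key}
(1+\gamma)E_k\le E_j+\frac{\delta N^2}{(k-j)^2},
\end{equation}
where $N:=\min\{\|\vy^j-\vy^k\|,\ \dist(\vx^j,\Fix R)\}$.
\end{lemma}

\begin{proof}
Let $j\le l<k$, and let $\mathbf{d}$ be either $\vx^l-\vx^{l+1}$ or $\vy^l-\vy^{l+1}$. Fix $i$ and write $r:=r_i^k$, $p:=p_i^k$, $q:=p_i^l$, and $e:=|\psi(p)-\psi(q)|$. The number $r$ has the sign of $p$, and $|r|\le|p|$. By~\eqref{eq:dir}, $d_i$ has the sign of $q$, and $\frac16|q|\le|d_i|\le\frac32|q|$.

If $pq\ge0$, then $q^2\ge p^2-e\ge r^2-e$, so that
\[
rd_i\ge\tfrac16|r||q|\ge\tfrac16\min\{r^2,q^2\}\ge\tfrac16(r^2-e).
\]
If $pq<0$, then $e=p^2+q^2\ge r^2$, so that
\[
rd_i\ge-\tfrac32|p||q|\ge-\tfrac34e\ge\tfrac16r^2-\tfrac{11}{12}e.
\]
In both cases, $rd_i\ge\frac16r^2-e$. By Lemma~\ref{le:E} and the triangle inequality, $\|\psi(\vp^k)-\psi(\vp^l)\|_1\le\frac3\delta(E_j-E_k)$. Summing over $i$ therefore gives
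\[
\langle\vr^k,\mathbf{d}\rangle\ge\tfrac16\|\vr^k\|^2-\tfrac3\delta(E_j-E_k).
\]

Now sum over $l=j,\dots,k-1$. For the increments of $\vy$, the left side becomes $\langle\vr^k,\vy^j-\vy^k\rangle$. For those of $\vx$, it becomes $\langle\vr^k,\vx^j-\vx^k\rangle$. The latter is at most $\langle\vr^k,\vx^j-\vz\rangle$ for every $\vz\in\Fix R$, since $\langle\vr^k,\vx^k-\vz\rangle\ge0$ by~\eqref{eq:coco}. Consequently,
\begin{align*}
\tfrac16\|\vr^k\|^2-\tfrac3\delta(E_j-E_k)&\le\frac{N\|\vr^k\|}{k-j}\\
&\le\tfrac1{12}\|\vr^k\|^2+\frac{3N^2}{(k-j)^2}.
\end{align*}
To obtain~\eqref{eq:key}, use $\frac1{12}\|\vr^k\|^2\ge\frac1{16}E_k$ and multiply by $\delta/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $\vz$ be the projection of $\vx^0$ onto the closed convex set $\Fix R$, and write $V_k:=V_k(\vz)$. Then $V_0=2D^2$ and $\rho_0\le2D$, so that $E_0\le\frac{16}{3}D^2$.

\emph{Part (i).} Lemma~\ref{le:V} gives $\|\vx^k-\vz\|\le\sqrt2D$, and hence $\|\vx^k-\vx^0\|\le3D$. It also shows that $\vr^k\to\mathbf{0}$ and that $\{\psi(\vy^k)\}$ is a Cauchy sequence for $\|\cdot\|_1$. By~\eqref{eq:psi2}, $\{\vy^k\}$ converges in $\HH$.

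Let $\vz'$ and $\vz''$ be weak sequential cluster points of $\{\vx^k\}$. Since $\vx^k-R(\vx^k)\to\mathbf{0}$, both are fixed points, by the demiclosedness principle~\cite{BC}. By Lemma~\ref{le:V}, $V_k(\vz')-V_k(\vz'')$ converges. Up to an additive constant, this difference equals $2\langle2\vx^k-\vy^k,\vz''-\vz'\rangle$. Thus $\langle\vx^k,\vz''-\vz'\rangle$ converges, which forces $\vz'=\vz''$. The bounded sequence $\{\vx^k\}$ therefore converges weakly to a fixed point.

\emph{Part (iii).} By~\eqref{eq:psi2} and Lemma~\ref{le:V}, $\delta\|\vy^j-\vy^k\|^2\le3(V_j-V_k)$. Hence~\eqref{eq:key} gives
\begin{equation}\label{eq:rec}
(1+\gamma)E_k\le E_j+\frac{3(V_j-V_k)}{(k-j)^2}.
\end{equation}
We apply this along a geometric grid. Let $\zeta:=\gamma/10\le1/5760$, and define
\[
k_0:=0,\quad t_m:=k_m+1/\zeta,\quad k_{m+1}:=k_m+\lceil\zeta t_m\rceil.
\]
Since $\zeta t_m\ge1$, we have $\zeta t_m\le k_{m+1}-k_m\le2\zeta t_m$ and $t_{m+1}\le(1+2\zeta)t_m$. Put $A_m:=t_m^2E_{k_m}$. Take $(j,k)=(k_m,k_{m+1})$ in~\eqref{eq:rec}, multiply by $t_m^2$, and use $1+10\zeta\ge(1+5\zeta)(1+2\zeta)^2$. This yields
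\[
(1+5\zeta)A_{m+1}\le A_m+3\zeta^{-2}\big(V_{k_m}-V_{k_{m+1}}\big).
\]
Summing over $m$ and using $A_0=E_0/\zeta^2$, we get
\[
5\zeta\sum_{m\ge0}A_m\le(1+5\zeta)A_0+\frac{6D^2}{\zeta^2}\le\frac{12D^2}{\zeta^2}.
\]
For $k_m\le k<k_{m+1}$, we have $k+1\le(1+2\zeta)t_m$ and $E_k\le E_{k_m}$. Therefore
\begin{equation}\label{eq:sum}
\sum_{k\ge0}(k+1)E_k\le2\zeta(1+2\zeta)\sum_{m\ge0}A_m\le\frac{5D^2}{\zeta^2}.
\end{equation}
The bound in (iii) follows from $\rho_k^2\le8E_k/(7\lambda^2)$ and $\lambda\zeta=w/11520$. Since $\{E_k\}$ is nonincreasing, we also have $k^2E_k\le4\sum_{j\ge k/2}(j+1)E_j\to0$.

\emph{Part (ii).} Monotonicity and~\eqref{eq:sum} give $k^2E_k\le10D^2/\zeta^2$, and so $\rho_k\le KD/(wk)$. Lemma~\ref{le:E} gives $\rho_k^2\le2\rho_j^2$ for $j\le k$. In particular, $\rho_k\le3D$. Lemma~\ref{le:V} gives $\lambda(1-\lambda)\sum_j\rho_j^2\le8D^2$, and hence $\lambda(1-\lambda)k\rho_k^2\le16D^2$. These three bounds prove (ii).\hfill$\square$

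\subsection{Proof of Theorem~\ref{th:eb}}

We may assume that $\rho_0>0$. Let $F_k:=8E_k/(7\lambda^2)$. This sequence is nonincreasing, and $\rho_k^2\le F_k\le2\rho_k^2$.

Suppose that $F_j\le b^2$ for some $b>0$. By Theorem~\ref{th:main}(i) and~\eqref{eq:eb}, $\dist(\vx^j,\Fix R)\le\kappa b^\theta$. If $k-j\ge11\kappa b^{\theta-1}/\lambda$, then~\eqref{eq:key} gives
\[
(1+\gamma)F_k\le\big(1+\tfrac{8\delta}{847}\big)b^2\le\big(1+\tfrac{\gamma}{2}\big)b^2,
\]
and thus $F_k\le b^2\exp(-\gamma/3)$.

Define $b_m:=2\rho_0\exp(-\gamma m/6)$, $k_0:=0$, and
\[
k_{m+1}:=k_m+\lceil11\kappa b_m^{\theta-1}/\lambda\rceil.
\]
By induction, $F_{k_m}\le b_m^2$. From $\rho_0\le2D\le2\kappa\rho_0^\theta$, we get $\kappa b_m^{\theta-1}\ge1/4$. Hence $k_{m+1}-k_m\le15\kappa b_m^{\theta-1}/\lambda$.

Given $k\ge1$, choose $m$ with $k_m\le k<k_{m+1}$, so that $\rho_k\le b_m$. If $\theta=1$, then $m+1\ge\lambda k/(15\kappa)$, and
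\[
b_m\le3\rho_0\exp\Big(-\frac{\gamma\lambda k}{90\kappa}\Big).
\]
If $\theta<1$, summing a geometric series gives
\[
k\le\frac{15\kappa b_m^{\theta-1}}{\lambda\big(1-\exp(-\gamma(1-\theta)/6)\big)}\le\frac{100\kappa b_m^{\theta-1}}{(1-\theta)\gamma\lambda}.
\]
Both claims follow, because $\gamma\lambda=w/1152$.\hfill$\square$

\subsection{Proofs of Propositions~\ref{pr:low} and~\ref{pr:no}}

Let $\mathbf{B}:=\Id-R_\nu$. Its symmetric part is $\frac12\nu^2\Id$, its determinant is $\nu^2$, and $\|\mathbf{B}\vx\|=\nu\|\vx\|$. Thus $\rho_k=\nu\|\vx^k\|$, $D=\|\vx^0\|$, and, for every real $t$,
\begin{equation}\label{eq:rot}
\|\vx-t\mathbf{B}\vx\|^2=\big(1-t(1-t)\nu^2\big)\|\vx\|^2.
\end{equation}

Condition~\eqref{eq:spec} means that $\|\Lambda^k-\lambda\Id\|\le w/2$. By~\eqref{eq:rot} and the triangle inequality,
\[
\|\vx^{k+1}\|\ge\big(1-\lambda(1-\lambda)\nu^2-w\nu/2\big)\|\vx^k\|.
\]
The factor is positive, so the inequality can be iterated. For $\nu=\Phi_k/2$, the factor is at least $1-1/(2k)$, whose $k$-th power is at least $1/2$. This proves Proposition~\ref{pr:low}.

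Case (i) of Proposition~\ref{pr:no} follows from~\eqref{eq:rot}. In case (ii), the symmetry of $\Lambda^j$ gives
\[
\det(\Id-\Lambda^j\mathbf{B})=1-\tfrac{\nu^2}{2}\tr\Lambda^j+\nu^2\det\Lambda^j\ge1-\nu^2.
\]
The linear map $\vx^0\mapsto\vx^k$ therefore has a singular value that is at least $(1-\nu^2)^{k/2}$. Take for $\vx^0$ a corresponding right singular vector.

In case (iii), fix a step, let $\mM:=\Lambda^{-1}\succeq\Id$, and write $\|\vx\|_{\mM}^2:=\langle\mM\vx,\vx\rangle$. Then
\begin{align*}
\|\vx^+\|_{\mM}^2&=\|\vx\|_{\mM}^2-\nu^2\|\vx\|^2+\langle\Lambda\mathbf{B}\vx,\mathbf{B}\vx\rangle\\
&\ge(1-\nu^2)\|\vx\|_{\mM}^2.
\end{align*}
By~\eqref{eq:var}, both eigenvalues of $\mM^{-1/2}\mM^+\mM^{-1/2}$ are at most $1+\eta$. Their product is $\det\mM^+/\det\mM$, so that
\[
\mM^+\succeq\frac{\det\mM^+}{(1+\eta)\det\mM}\,\mM.
\]
Hence $W:=\|\vx\|_{\mM}^2/\det\mM$ satisfies $W^+\ge(1-\nu^2)W/(1+\eta)$. In dimension two, $\mM/\det\mM$ has the same eigenvalues as $\Lambda$, and so $\alpha\|\vx\|^2\le W\le\|\vx\|^2$. Iterating proves (iii). The last claim of the proposition follows from $(1-1/(2k))^k\ge1/2$.\hfill$\square$

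\subsection{Proof of Corollary~\ref{cor}}

The operator $T_0(\va,\vb):=T(\va,\vb)-(\nabla f(\va),\mathbf{0})$ is monotone. By the formula for $\mC^*\mC$, the pair $(\va,\vb)$ in~\eqref{eq:pd} is the unique solution of
\begin{equation}\label{eq:inc}
\mC^*\big(\vx-\mC(\va,\vb)\big)-(\nabla f(\vt),\mathbf{0})\in T_0(\va,\vb).
\end{equation}

We first show that $R$ is nonexpansive. Let $\Delta$ now denote the difference between the quantities computed from two inputs. Put $\mathbf{e}:=\Delta\vx-\Delta R$ and $\mathbf{q}:=\Delta\nabla f(\vt)$. The first block of $\mathbf{e}$ is $\sqrt{c}\,(\Delta\vt-\Delta\va)$. The Baillon--Haddad theorem~\cite{BC} gives $\langle\mathbf{q},\Delta\vt\rangle\ge\|\mathbf{q}\|^2/(2c)$. Together with the monotonicity of $T_0$, this yields
\[
\langle\mathbf{e},\Delta R\rangle\ge\langle\mathbf{q},\Delta\va\rangle\ge\frac{\|\mathbf{q}\|^2}{2c}-\frac{\|\mathbf{q}\|\|\mathbf{e}\|}{\sqrt{c}}\ge-\frac{\|\mathbf{e}\|^2}{2}.
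\]
Hence $\|\Delta\vx\|^2=\|\Delta R+\mathbf{e}\|^2\ge\|\Delta R\|^2$.

If $(\va,\vb)$ is a zero of $T$, then~\eqref{eq:inc} holds with $\vx=\mC(\va,\vb)$, so this $\vx$ is a fixed point. Theorem~\ref{th:main} therefore applies. For any $\vx$, inclusion~\eqref{eq:inc} gives
\[
\dist\big(\mathbf{0},T(\va,\vb)\big)\le\big(\|\mC\|+2\sqrt{c}\big)\|\vx-R(\vx)\|.
\]
Since $\sqrt{c}\le\|\mC\|$, this proves the stated estimate. It also shows that the pair computed from a fixed point solves Problem~\ref{prob}. The pair depends continuously on $\vx$, so $(\va^k,\vb^k)$ converges to a solution.

If $f$ is quadratic and $g$ and $h$ are polyhedral, the graph of $\Id-R$ is a finite union of polyhedra. Robinson's theorem~\cite{Rob} states that set-valued maps with such graphs are locally upper Lipschitz. Applied to $(\Id-R)^{-1}$ at $\mathbf{0}$, it gives~\eqref{eq:eb} with $\theta=1$ at all points whose residual is below some positive threshold. Enlarging $\kappa$ covers the remaining points of the ball $\|\vx-\vx^0\|\le3D$.\hfill$\square$

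\end{document}
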